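\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\SS{\mathbb{S}}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Directional Subdifferentials at Infinity of Expectation Functions\\ and Their Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the size of the subdifferentials of an expectation $h(x)=\int\varphi(x,z)\,d\mu(z)$ on $\R^n$. The integrand is semialgebraic, or definable in any o-minimal structure, and Lipschitz in $x$ with an integrable constant. The distribution $\mu$ is otherwise arbitrary, so $h$ need not be definable and may violate Sard's theorem. We prove that the graph of the expected Clarke subdifferential nevertheless has locally finite $n$-dimensional measure, and that the graph of the expected directional subdifferential at infinity has finite $(n-1)$-dimensional measure. The bounds depend on $\mu$ only through the mean Lipschitz constant. As a consequence, almost every linear tilt of a nonsmooth nonconvex stochastic program has no critical direction at infinity and has finitely many stationary points, with a mean number bounded independently of the size of the support of $\mu$. Moreover, almost every affine perturbation of a system of expectation constraints either is infeasible or satisfies a global error bound of Hoffman type. Examples show that integrability cannot be dropped and that perturbing the right-hand side is not enough.
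\end{abstract}

\section{Introduction}

A subdifferential is useful to the extent that it is small and can be estimated by calculus rules. For semialgebraic data both requirements are met. Drusvyatskiy and Lewis \cite{DL} proved that the subdifferential of a semialgebraic function on $\R^n$ has an $n$-dimensional graph, and Ioffe \cite{Ioffe} proved a Sard theorem for definable set-valued mappings. Results of this kind explain why qualification and nondegeneracy conditions hold for typical problems (see \cite{BHP,DIL}).

Problems on unbounded sets also require information at infinity. Normal cones, subdifferentials and coderivatives at infinity were developed in \cite{KNP,KPTT,NP}, applied to error bounds in \cite{Tuyen}, and studied for convex data in \cite{BN}. Recently, Kien, Tuyen, and Nghi \cite{KTN} introduced the normal cone $N_\Omega(\infty;u)$ and the subdifferential $\partial f(\infty;u)$ at infinity in a direction $u$. Their aim was to obtain smaller sets without giving up calculus. They derived existence of solutions, weak sharp minima and error bounds at infinity from conditions of the form
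\begin{equation}\label{eq:KTN}
0\notin\partial f(\infty;u)+N_\Omega(\infty;u)\quad\text{for every unit vector }u,
\end{equation}
and showed by examples that these improve on the nondirectional conditions. That paper does not address how small the new sets are, how much is lost when the calculus is applied many times, or how often \eqref{eq:KTN} holds.

In this paper we answer these questions in a setting where the sum rule has to be applied to a continuum of terms. We consider
\begin{equation}\label{eq:h}
h(x)=\int\varphi(x,z)\,d\mu(z),
\end{equation}
where $\varphi$ is definable and Lipschitz in $x$, and $\mu$ is any probability measure for which the mean Lipschitz constant $\bar L$ is finite. Such functions are the objectives and constraints of stochastic programming. If $\mu$ has finite support, then $h$ is definable and one can count dimensions, but the complexity of $h$ grows with the number of atoms. Definability also survives for suitably tame integrands and densities, as used by Bolte, Le, and Pauwels \cite{BLP}. For a general $\mu$ it is lost, and so is Sard's theorem (Example \ref{ex:sard}). The nondirectional sum rule at infinity then produces sets with interior points (Example \ref{ex:ball}). The sum rule of \cite{KTN} evaluates all summands in the same direction, and we show that this is enough to keep the sum small. Our contributions are the following.

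\medskip
$\bullet$ For variational analysis, we prove that the graphs of
\[
x\mapsto\int\co\partial\varphi(\cdot,z)(x)\,d\mu(z)\qquad\text{and}\qquad u\mapsto\int\co\partial\varphi(\cdot,z)(\infty;u)\,d\mu(z)
\]
have locally finite measure in dimensions $n$ and $n-1$, respectively. They contain the graphs of $\partial h$ and $\partial h(\infty;\cdot)$, and the bounds depend on $\mu$ only through $\bar L$. Any lower semicontinuous definable function may be added to $h$ (Theorem \ref{thm:functions}). There is a corresponding result for normal cones (Theorem \ref{thm:normals}).

\medskip
$\bullet$ For nonsmooth optimization, we show that \eqref{eq:KTN} holds for all tilts outside a closed set of locally finite $(n-1)$-dimensional measure. Under a Gaussian tilt with standard deviation $\sigma$, the mean number of stationary points in all of $\R^n$ is at most $C(1+\bar L/\sigma)^n$, whatever the distribution or the sample size (Theorem \ref{thm:opt}). We also extend Hoffman's global Lipschitz error bound \cite{Hoffman} to almost every affine perturbation of a system of nonconvex expectation constraints (Theorem \ref{thm:eb}). Earlier global bounds for nonconvex systems include H\"older bounds for generic polynomial systems \cite{DHP} and Lipschitz bounds for piecewise affine ones \cite{Dol}.

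\medskip
The closest earlier result on size that we know outside o-minimality concerns differences of convex functions at finite points. It is due to Pavlica and Zaj\'{\i}\v{c}ek \cite{PZ} and to Fu, Pokorn\'y, and Rataj \cite{FPR}, and it rests on the cap covering theorem of \cite{ELR}. We assume no convex decomposition and argue differently. By multilinearity, as in the theory of mixed volumes \cite{Schneider}, the volume of an average of subsets of $\R^n$ is controlled by $n$ of them at a time. Any $n$ integrands are jointly definable. The key step is Lemma \ref{lem:det}, which shows that the determinant of their $n$ gradient oscillations over balls of radius $\varepsilon$ has integral $O(\varepsilon^n)$.

Section \ref{sec:pre} fixes the notation and recalls the tools. Section \ref{sec:size} proves the size estimates. Section \ref{sec:app} contains the applications and examples showing their limits. Section \ref{sec:con} lists some remaining questions.

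\section{Preliminaries}\label{sec:pre}

\subsection{Notation and Definitions}

In any Euclidean space, $\B_R$ is the closed ball of radius $R$ about the origin, $\B:=\B_1$, $\SS$ is the unit sphere and $\vol$ is Lebesgue measure. Matrices carry the Frobenius norm. We write $\co$, $\cl$ and $\#$ for the convex hull, the closure and the cardinality. We put $[t]_+:=\max\{t,0\}$ and $\dist(x,\emptyset):=+\infty$. The symbol $\Limsup$ denotes the Painlev\'e--Kuratowski outer limit.

A bounded set $X\subset\R^d$ has \emph{$k$-content at most $C$} if, for every $\varepsilon\in(0,1]$, each subset of $X$ with mutual distances at least $\varepsilon$ has at most $C\varepsilon^{-k}$ points. Up to a factor depending only on $d$, this is equivalent to each of the following properties, required for all $\varepsilon\in(0,1]$:
\begin{itemize}
\item $X$ is covered by $C\varepsilon^{-k}$ balls of radius $\varepsilon$, which may be centered in $X$;
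\item $\vol(\cl X+\varepsilon\B)\le C\varepsilon^{d-k}$.
\end{itemize}
It implies that $\cl X$ has finite $k$-dimensional Hausdorff measure.

\begin{lemma}\label{lem:cone}
Let $X$ be a bounded set of triples of vectors $(u,v,\eta)$ with $\|u\|=1$. If the set $\{(\lambda u,\lambda v,\eta)\mid(u,v,\eta)\in X,\ 1\le\lambda\le2\}$ has $k$-content at most $C$, then $X$ has $(k-1)$-content at most $C$. The component $v$ may be absent.
\end{lemma}
\begin{proof}
Apply the factors $\lambda=1,1+\varepsilon,1+2\varepsilon,\ldots$ in $[1,2]$ to an $\varepsilon$-separated subset of $X$. The resulting set is $\varepsilon$-separated and has at least $1/\varepsilon$ times as many points.
\end{proof}

For sets $K_z\subset\R^d$, the \emph{Aumann integral} $\int K_z\,d\mu(z)$ consists of the integrals of all integrable selections. Suppose that the $K_z$ are nonempty, compact and convex, depend measurably on $z$, and are integrably bounded. Then the integral is compact and convex, and its support function is the integral of the support functions (see \cite[Section 8.6]{AF}).

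\subsection{Normal Cones and Subdifferentials}

We write $\widehat N_\Omega(x)$ and $N_\Omega(x)$ for the regular and limiting normal cones, and $\widehat\partial f(x)$ and $\partial f(x)$ for the corresponding subdifferentials \cite{RW}. If $h$ is Lipschitz, then $\co\partial h(x)$ is its Clarke subdifferential, and $\partial(f+h)(x)\subset\partial f(x)+\partial h(x)$ for every lower semicontinuous (l.s.c.) function $f$.

Let $G\colon\R^n\to\R^m$ be Lipschitz and let $\Phi\colon\R^n\rightrightarrows\R^m$ have closed graph. By \cite[Proposition 9.24 and Theorem 10.41]{RW},
\begin{equation}\label{eq:scal}
(\eta,-w)\in N_{\gph G}(x,G(x))\iff\eta\in\partial\langle w,G\rangle(x),
\end{equation}
and every $(\xi,-w)\in N_{\gph(\Phi+G)}(x,y)$ satisfies
\begin{equation}\label{eq:sum}
\xi=p+\eta\quad\text{for some }p,\eta\text{ with }\ (p,-w)\in N_{\gph\Phi}(x,y-G(x)),\ \ \eta\in\partial\langle w,G\rangle(x).
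\end{equation}

For $u\in\SS$, the notation $x\xrightarrow{u}\infty$ means that $\|x\|\to\infty$ and $x/\|x\|\to u$. For a closed set $\Omega$ and an l.s.c.\ function $f$, the directional constructions of \cite[Section 3]{KTN} are given by
\[
N_\Omega(\infty;u)=\Limsup_{x\in\Omega,\ x\xrightarrow{u}\infty}N_\Omega(x),\qquad
\partial f(\infty;u)=\Limsup_{x\xrightarrow{u}\infty}\partial f(x).
\]
Regular normals and subgradients give the same limits. Both mappings of $u$ have closed graphs. For the indicator function one has $\partial\delta_\Omega(\infty;u)=N_\Omega(\infty;u)$. The nondirectional subdifferential of \cite{KNP} is $\partial f(\infty)=\bigcup_{u\in\SS}\partial f(\infty;u)$.

\begin{proposition}[{see \cite[Theorem 6.4]{KNP} and \cite[Section 4.1]{KTN}}]\label{prop:KTN}
Let $f$ be proper, l.s.c.\ and bounded below, and suppose that $0\notin\partial f(\infty;u)$ for all $u\in\SS$. Then $f$ is coercive, $\operatorname{argmin}f$ is nonempty and compact, and there are $c,R>0$ such that $f(x)-\inf f\ge c\dist(x,\operatorname{argmin}f)$ whenever $\|x\|>R$.
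\end{proposition}

The last property is called a \emph{weak sharp minimum at infinity}. The cited results assume that $f$ has unbounded domain; otherwise the conclusions are immediate.

\subsection{Definable Sets}

Throughout, \emph{definable} refers to a fixed o-minimal structure on the real field. Examples are the semialgebraic sets and the structure generated by the exponential function. A family of sets or maps is definable if its total graph is definable. Definable sets are Borel. Sets described from definable ones by first-order formulas are definable, and this covers all the normal cones and subdifferentials above. We use the following facts from \cite{vdD,DM}.
\begin{enumerate}[(D1)]
\item A definable family of nonempty sets has a definable selection.
\item Given finitely many definable sets and maps, there is a finite decomposition into cells, compatible with the sets, on which the maps are $C^1$. In particular, a definable map is $C^1$ near almost every point of its domain. A definable function of one variable is piecewise $C^1$ and monotone, so it has a limit in $[-\infty,+\infty]$ at $+\infty$.
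\item In a definable family, the number of connected components of the sets is bounded. So is the number of monotone $C^1$ pieces of functions of one variable.
\end{enumerate}
By (D3), a definable curve $q$ with values in a ball of radius $\varepsilon$ satisfies
\begin{equation}\label{eq:length}
\int\|q'\|\le C\varepsilon,
\end{equation}
where $C$ is uniform over any definable family of curves.

\section{The Size of Subdifferentials of Expectation Functions}\label{sec:size}

We first prove an estimate for averages of sets that obey a chain rule. We then apply it to subdifferentials and to normal cones, both at finite points and at infinity.

\subsection{Averages of Legendrian Sets}

\begin{definition}
A definable set $\Lambda\subset\R^d\times\R^d\times\R$ is \emph{Legendrian} if
\[
s'=\langle p,q'\rangle
\]
along every definable $C^1$ curve $(q,p,s)$ in $\Lambda$. No condition on the dimension is imposed. The set is \emph{$\ell$-Lipschitz} if $\|p\|\le\ell$ and $|s-\tilde s|\le\ell\|q-\tilde q\|$ for all $(q,p,s),(\tilde q,\tilde p,\tilde s)\in\Lambda$. We put $\Lambda(q):=\{p\mid(q,p,s)\in\Lambda\text{ for some }s\}$.
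\end{definition}

The Legendrian property passes to limits. This is a form of a familiar fact from stratification theory (compare the projection formula in \cite{BDLS}). We include a direct proof.

\begin{lemma}\label{lem:limit}
If $(\Lambda_t)_{t\ge1}$ is a definable family of Legendrian sets, then $\Limsup_{t\to\infty}\Lambda_t$ is Legendrian. In particular, the closure of a Legendrian set is Legendrian.
\end{lemma}
\begin{proof}
Let $\gamma=(q,p,s)$ be a definable $C^1$ curve in the limit set, defined on an interval $I$. For each $\tau\in I$, the definable function $t\mapsto\dist(\gamma(\tau),\Lambda_t)$ has lower limit $0$, hence limit $0$. By (D1) there is a definable map $\gamma_t(\tau)=(q_t,p_t,s_t)(\tau)\in\Lambda_t$, defined for large $t$, such that $e(\tau,t):=\|\gamma_t(\tau)-\gamma(\tau)\|^2\to0$ as $t\to\infty$.

Apply (D2) in the $(\tau,t)$-plane and take the top cell over some subinterval. This gives a nondegenerate compact interval $J\subset I$ and a number $t_0$ such that, on $J\times[t_0,\infty)$, the map $\gamma_t(\tau)$ is $C^1$ and $\partial e/\partial t$ has constant sign. By Dini's theorem, $\gamma_t\to\gamma$ uniformly on $J$. For $[a,b]\subset J$ we have
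\[
s_t(b)-s_t(a)=\int_a^b\langle p_t-p,q_t'\rangle+\int_a^b\langle p,q_t'\rangle .
\]
The first integral tends to $0$ by \eqref{eq:length}. Integration by parts shows that the second tends to $\int_a^b\langle p,q'\rangle$. Hence $s'=\langle p,q'\rangle$ on $J$. Every subinterval of $I$ contains such an interval $J$, so the identity holds on $I$ by continuity.
\end{proof}

The next lemma is the key estimate. Its last step, the area formula combined with uniform finiteness, is standard in quantitative tame geometry \cite{YC}.

\begin{lemma}\label{lem:det}
Let $U\subset\R^d$ be definable and let $\varepsilon,\ell_1,\ldots,\ell_d>0$. For $i=1,\ldots,d$, let $(q_i,p_i,s_i)$ and $(\tilde q_i,\tilde p_i,\tilde s_i)$ be definable maps from $U$ into a Legendrian set. Suppose that, at each $x\in U$,
\[
\|q_i-x\|,\|\tilde q_i-x\|\le\varepsilon,\qquad\|p_i\|,\|\tilde p_i\|\le\ell_i,\qquad|s_i-\tilde s_i|\le2\ell_i\varepsilon .
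\]
Then
\[
\int_U|\det(p_1-\tilde p_1,\ldots,p_d-\tilde p_d)|\,dx\le C\,\ell_1\cdots\ell_d\,\varepsilon^d .
\]
One constant $C$ serves for any definable family of such data.
\end{lemma}
\begin{proof}
After removing a null set, we may assume that $U$ is open and that all the maps are $C^1$. Restricting them to line segments gives $ds_i=\langle p_i,dq_i\rangle$ and $d\tilde s_i=\langle\tilde p_i,d\tilde q_i\rangle$. Define
\[
H_i:=s_i+\langle p_i,x-q_i\rangle-\tilde s_i-\langle\tilde p_i,x-\tilde q_i\rangle .
\]
Then $|H_i|\le4\ell_i\varepsilon$. When $H_i$ is differentiated, the terms in $dq_i$ and $d\tilde q_i$ cancel, and we obtain
\[
\langle p_i-\tilde p_i,dx\rangle=dH_i-\langle x-q_i,dp_i\rangle+\langle x-\tilde q_i,d\tilde p_i\rangle .
\]
Let $b_{i0}:=H_i/(4\ell_i\varepsilon)$, and let $b_{i1},\ldots,b_{i,2d}$ be the coordinates of $p_i/\ell_i$ and $\tilde p_i/\ell_i$. These are definable functions with values in $[-1,1]$, and the last identity reads
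\[
p_i-\tilde p_i=\ell_i\varepsilon\sum_{j=0}^{2d}a_{ij}\nabla b_{ij}\qquad\text{with }|a_{ij}|\le4 .
\]
Expanding the determinant gives
\[
|\det(p_1-\tilde p_1,\ldots,p_d-\tilde p_d)|\le(4\varepsilon)^d\ell_1\cdots\ell_d\sum_b|\det\nabla b|,
\]
where $b$ runs over the $(2d+1)^d$ maps $(b_{1j_1},\ldots,b_{dj_d})\colon U\to[-1,1]^d$. By the area formula,
\[
\int_U|\det\nabla b|\,dx=\int_{[-1,1]^d}\#\{x\in U\mid b(x)=y,\ \det\nabla b(x)\ne0\}\,dy .
\]
The sets counted on the right are discrete and form a definable family. Their cardinalities are therefore bounded by (D3).
\end{proof}

A Legendrian set that is not Lipschitz splits, over each ball, into boundedly many pieces to which Lemma \ref{lem:det} applies.

\begin{lemma}\label{lem:sheets}
For every Legendrian set $\Lambda$ there are $k\in\mathbb N$ and definable functions $\sigma_1,\ldots,\sigma_k$ of $(x,\ell,\varepsilon)\in\R^d\times(0,\infty)^2$ with the following property. If $(q,p,s)\in\Lambda$, $\|q-x\|\le\varepsilon$ and $\|p\|\le\ell$, then $|s-\sigma_j(x,\ell,\varepsilon)|\le\ell\varepsilon$ for some $j$.
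\end{lemma}
\begin{proof}
Let $T=T(x,\ell,\varepsilon)\subset\R$ be the set of all such values $s$. Choose corresponding points $(q(s),p(s))$ definably in $s$ and in the parameters. For all but finitely many $s\in T$ we have $1=\langle p(s),q'(s)\rangle\le\ell\|q'(s)\|$. By \eqref{eq:length}, $T$ has measure at most $C\ell\varepsilon$. By (D3), it has boundedly many components. Hence a bounded number $k$ of intervals of length $2\ell\varepsilon$ covers $T$. Their centers can be chosen definably by (D1).
\end{proof}

We can now state the main estimate.

\begin{theorem}\label{thm:main}
Let $\Lambda_*\subset\R^d\times\R^d\times\R$ be Legendrian. Let $(\Lambda_z)_{z\in P}$ be a definable family of Legendrian sets in the same space such that $\Lambda_z$ is $L(z)$-Lipschitz, with $L$ definable. There is a constant $C$ with the following property. Let $\mu$ be any Borel probability measure on $P$ with $\bar L:=\int L\,d\mu<\infty$, and put
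\[
D(q):=\Lambda_*(q)+\int\co\Lambda_z(q)\,d\mu(z).
\]
Then:
\begin{enumerate}[\rm(i)]
\item for every $R\ge1$, the set $\gph D\cap(\B_R\times\B_R)$ has $d$-content at most $C(R+\bar L)^d$;
\item for every $R>0$, in the sense of the upper integral,
\[
\int_{\B_R}\#\{q\in\R^d\mid v\in D(q)\}\,dv\le C(R+\bar L)^d .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $R,\varepsilon>0$ and put $\ell:=R+\bar L$. Let $k$ and $\sigma_j$ be given by Lemma \ref{lem:sheets} for $\Lambda_*$. Let $I$ be the disjoint union of $P$, $\{1,\ldots,k\}$ and one more symbol $\circ$. For $\iota\in I$ and $x\in\R^d$, we define a number $\ell_\iota$ and a set of \emph{admissible} triples $(q,p,s)$. All of them satisfy $\|q-x\|\le\varepsilon$, and in addition:
\begin{itemize}
\item for $\iota=z\in P$, they lie in $\Lambda_z$; here $\ell_\iota:=L(z)$;
\item for $\iota=j$, they lie in $\Lambda_*$, with $\|p\|\le\ell$ and $|s-\sigma_j(x,\ell,\varepsilon)|\le\ell\varepsilon$; here $\ell_\iota:=\ell$;
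\item for $\iota=\circ$, they have the form $(q,q,\frac12\|q\|^2)$ with $\|q\|\le3R$; here $\ell_\iota:=3R$.
\end{itemize}
In each case $\|p\|\le\ell_\iota$, and the values of $s$ in two admissible triples differ by at most $2\ell_\iota\varepsilon$. Let $K_\iota(x)$ be the set of vectors $p$ that occur in admissible triples.

\emph{Step 1: $d$ indices at a time.} For bounded sets $Y_i\subset\R^d$, put
\[
\Delta(Y_1,\ldots,Y_d):=\sup\{|\det(y_1-\tilde y_1,\ldots,y_d-\tilde y_d)|\mid y_i,\tilde y_i\in Y_i\},
\]
with value $0$ if some $Y_i$ is empty. The determinant is affine in each point, so $\Delta$ is unchanged when the $Y_i$ are replaced by their closed convex hulls.

The function $\Delta(K_{\iota_1}(x),\ldots,K_{\iota_d}(x))$ is definable in $(x,\iota_1,\ldots,\iota_d,R,\ell,\varepsilon)$. Where it is positive, use (D1) to choose admissible triples that realize at least half of its value. Lemma \ref{lem:det} gives
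\begin{equation}\label{eq:mixed}
\int_{\R^d}\Delta(K_{\iota_1}(x),\ldots,K_{\iota_d}(x))\,dx\le C\,\ell_{\iota_1}\cdots\ell_{\iota_d}\,\varepsilon^d .
\end{equation}
(If some $\ell_{\iota_i}=0$, both sides vanish.) The constant does not depend on the indices or on $R,\ell,\varepsilon$. In particular, it does not depend on $\mu$.

\emph{Step 2: averaging.} Every nonempty bounded set $Y\subset\R^d$ satisfies
\[
\vol(\cl Y)\le2^d\Delta(Y,\ldots,Y).
\]
Indeed, fix $y_0\in Y$ and choose $y_1,\ldots,y_d\in\cl Y$ maximizing $|\det(y_1-y_0,\ldots,y_d-y_0)|$. If the maximum is zero, then $Y$ lies in a hyperplane. Otherwise Cramer's rule shows that $\cl Y\subset y_0+\sum_i[-1,1](y_i-y_0)$.

Let $\nu$ be a finite Borel measure on $I$ with $\int\ell_\iota\,d\nu<\infty$, and put $Y_\nu(x):=\int\co K_\iota(x)\,d\nu(\iota)$. For integrable maps $\zeta_i\colon I\to\R^d$, multilinearity gives
\[
\det\Big(\int\zeta_1\,d\nu,\ldots,\int\zeta_d\,d\nu\Big)=\int_{I^d}\det\big(\zeta_1(\iota_1),\ldots,\zeta_d(\iota_d)\big)\,d\nu^{\otimes d}.
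\]
Taking each $\zeta_i$ to be a difference of two selections of $\co K_\iota(x)$, we obtain
\[
\vol(\cl Y_\nu(x))\le V_\nu(x):=2^d\int_{I^d}\Delta(K_{\iota_1}(x),\ldots,K_{\iota_d}(x))\,d\nu^{\otimes d}.
\]
The function $V_\nu$ is Borel. By Tonelli's theorem and \eqref{eq:mixed},
\begin{equation}\label{eq:V}
\int_{\R^d}V_\nu(x)\,dx\le2^dC\varepsilon^d\Big(\int\ell_\iota\,d\nu\Big)^d .
\end{equation}

\emph{Step 3: proof of} (i). Let $\nu_j$ be $\mu$ plus a unit mass at $j$, and let $\nu_j^\circ$ be $\nu_j$ plus a unit mass at $\circ$. If $v\in D(q)\cap\B_R$, then the summand of $v$ that belongs to $\Lambda_*(q)$ has norm at most $\ell$. By Lemma \ref{lem:sheets},
\begin{equation}\label{eq:cover}
D(q)\cap\B_R\subset\bigcup_{j=1}^kY_{\nu_j}(x)\qquad\text{whenever }\|q-x\|\le\varepsilon .
\end{equation}
Suppose that $\varepsilon\le1\le R$, and let $O$ be the open $\varepsilon$-neighborhood of $\gph D\cap(\B_R\times\B_R)$. If the fiber of $O$ over $x$ is nonempty, then $\|x\|\le2R$, and so $K_\circ(x)=x+\varepsilon\B$. By \eqref{eq:cover}, that fiber is contained in $\bigcup_j(Y_{\nu_j^\circ}(x)-x)$. Since $\int\ell_\iota\,d\nu_j^\circ=2\bar L+4R$, estimate \eqref{eq:V} yields $\vol(O)\le C'(R+\bar L)^d\varepsilon^d$. As $O\subset\R^{2d}$, this proves (i).

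\emph{Step 4: proof of} (ii). Let $\Gamma$ be the closure of $\gph D\cap(\R^d\times\B_R)$, and put
\[
W_\varepsilon:=\{(x,v)\mid(q,v)\in\Gamma\text{ for some }q\text{ with }\|q-x\|<\varepsilon\}.
\]
This set is $\sigma$-compact. By \eqref{eq:cover}, its fiber over $x$ lies in $\bigcup_j\cl Y_{\nu_j}(x)$. Hence \eqref{eq:V} gives $\vol(W_\varepsilon)\le C'(R+\bar L)^d\varepsilon^d$. On the other hand, for $v\in\B_R$ the set $\{x\mid(x,v)\in W_\varepsilon\}$ contains the open $\varepsilon$-ball about every $q$ with $v\in D(q)$. Therefore
\[
\#\{q\mid v\in D(q)\}\le\liminf_{i\to\infty}\frac{\vol\{x\mid(x,v)\in W_{1/i}\}}{\vol(\B_{1/i})}.
\]
Assertion (ii) follows from Fatou's lemma.
\end{proof}

\subsection{Directional Subdifferentials at Infinity}

We first show that subdifferentials of definable functions give Legendrian sets, also at infinity.

\begin{proposition}\label{prop:jets}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper, l.s.c.\ and definable. Then the sets
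\[
J(f):=\{(x,p,f(x))\mid p\in\partial f(x)\},\qquad
J^\infty(f):=\big\{(x,p,\langle p,x\rangle)\mid x\ne0,\ p\in\partial f(\infty;\tfrac{x}{\|x\|})\big\}
\]
are Legendrian. If $f$ is $\ell$-Lipschitz, then both sets are $\ell$-Lipschitz.
\end{proposition}
\begin{proof}
For $t\ge1$, put $\Lambda_t:=\{(x/t,p,f(x)/t)\mid p\in\widehat\partial f(x)\}$. Along a $C^1$ curve in $\Lambda_t$, the definition of a regular subgradient gives
\[
s(\tau+\delta)-s(\tau)\ge\langle p(\tau),q(\tau+\delta)-q(\tau)\rangle+o(\delta)
\]
for both signs of $\delta$. So $\Lambda_t$ is Legendrian. By Lemma \ref{lem:limit}, so is $J(f)\subset\cl\Lambda_1$.

Let $p\in\partial f(\infty;u)$. The definable function
\[
\rho\mapsto\inf\{\|x/\rho-u\|+\|\tilde p-p\|\mid\|x\|=\rho,\ \tilde p\in\widehat\partial f(x)\}
\]
has lower limit $0$, hence limit $0$, as $\rho\to\infty$. By (D1) there are definable curves $x(\rho)$ and $p(\rho)\in\widehat\partial f(x(\rho))$ with $x(\rho)/\rho\to u$ and $p(\rho)\to p$. Each coordinate of $x'(\rho)$ has a limit, so l'H\^opital's rule gives $x'(\rho)\to u$. Thus $(f\circ x)'(\rho)=\langle p(\rho),x'(\rho)\rangle\to\langle p,u\rangle$, and therefore
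\begin{equation}\label{eq:euler}
f(x(\rho))/\rho\to\langle p,u\rangle .
\end{equation}
Taking $\rho=\lambda t$ shows that $(\lambda u,p,\langle p,\lambda u\rangle)\in\Limsup_{t\to\infty}\Lambda_t$ for every $\lambda>0$. By Lemma \ref{lem:limit}, $J^\infty(f)$ is Legendrian.

Finally, let $f$ be $\ell$-Lipschitz. Then all its subgradients have norm at most $\ell$. By \eqref{eq:euler}, on $J^\infty(f)$ we have $\langle p,x\rangle=\lim_{t\to\infty}f(tx)/t$, which is an $\ell$-Lipschitz function of $x$.
\end{proof}

In the rest of this subsection we assume the following.

\medskip
\noindent(A$_1$) The function $f_0\colon\R^n\to\R\cup\{+\infty\}$ is proper, l.s.c.\ and definable. The function $\varphi\colon\R^n\times P\to\R$ is definable, and $\varphi_z:=\varphi(\cdot,z)$ is Lipschitz on $\R^n$ with least constant $L(z)$.

\smallskip
\noindent(A$_2$) The Borel probability measure $\mu$ on $P$ satisfies $\int|\varphi_z(0)|\,d\mu<\infty$ and $\bar L:=\int L\,d\mu<\infty$.
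\medskip

Let $f:=f_0+h$, with $h$ as in \eqref{eq:h}. The sum rule suggests the estimates
\begin{align*}
Df(x)&:=\partial f_0(x)+\int\co\partial\varphi_z(x)\,d\mu(z),\\
Df(\infty;u)&:=\partial f_0(\infty;u)+\int\co\partial\varphi_z(\infty;u)\,d\mu(z).
\end{align*}
The next theorem says that they are valid and that they are small.

\begin{theorem}\label{thm:functions}
There is a constant $C$, depending only on $f_0$ and $\varphi$, such that the following assertions hold for every $\mu$ satisfying {\rm(A$_2$)}.
\begin{enumerate}[\rm(i)]
\item $\partial f(x)\subset Df(x)$ for all $x$, and $\partial f(\infty;u)\subset Df(\infty;u)$ for all $u\in\SS$.
\item For $R\ge1$, the set $\{(x,v)\in\B_R\times\B_R\mid v\in Df(x)\}$ has $n$-content at most $C(R+\bar L)^n$.
\item For $R\ge1$, the set $\{(u,v)\in\SS\times\B_R\mid v\in Df(\infty;u)\}$ has $(n-1)$-content at most $C(R+\bar L)^n$.
\item For $R>0$, the upper integral $\int_{\B_R}\#\{x\in\R^n\mid v\in Df(x)\}\,dv$ is at most $C(R+\bar L)^n$.
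\end{enumerate}
\end{theorem}
\begin{proof}
(i) The function $h$ is $\bar L$-Lipschitz, so $\partial f(x)\subset\partial f_0(x)+\partial h(x)$. Since $\partial h$ is bounded, passing to limits gives $\partial f(\infty;u)\subset\partial f_0(\infty;u)+\partial h(\infty;u)$. By \cite[Theorem 2.7.2]{Clarke},
\begin{equation}\label{eq:clarke}
\partial h(x)\subset\int\co\partial\varphi_z(x)\,d\mu(z).
\end{equation}
Let $x_k\xrightarrow{u}\infty$, $\xi_k\in\partial h(x_k)$ and $\xi_k\to\xi$. For each $e\in\R^n$, inclusion \eqref{eq:clarke} and Fatou's lemma, with the majorant $L(z)\|e\|$, give
\[
\langle\xi,e\rangle\le\int\limsup_{k\to\infty}\max_{p\in\partial\varphi_z(x_k)}\langle p,e\rangle\,d\mu(z)\le\int\max_{p\in\partial\varphi_z(\infty;u)}\langle p,e\rangle\,d\mu(z).
\]
The right side is the support function of a compact convex Aumann integral. Hence
\begin{equation}\label{eq:leibniz}
\partial h(\infty;u)\subset\int\co\partial\varphi_z(\infty;u)\,d\mu(z).
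\end{equation}

(ii) and (iv). By Proposition \ref{prop:jets}, Theorem \ref{thm:main} applies to $\Lambda_*=J(f_0)$ and $\Lambda_z=J(\varphi_z)$. In this case $D=Df$.

(iii) Apply Theorem \ref{thm:main}(i), with radius $2R$, to $\Lambda_*=J^\infty(f_0)$ and $\Lambda_z=J^\infty(\varphi_z)$. Here $D(\lambda u)=Df(\infty;u)$ for all $\lambda>0$ and $u\in\SS$, so Lemma \ref{lem:cone} gives the claim.
\end{proof}

\begin{remark}\label{rem:local}
The statements at finite points localize. Suppose that the $\varphi_z$ are only locally Lipschitz, with Lipschitz constants that are integrable on each ball. Restricting $J(\varphi_z)$ to a ball gives (ii) and (iv) for the points $x$ of that ball.
\end{remark}

The following example shows that the dimension $n-1$ is optimal and that the direction cannot be omitted from the calculus.

\begin{example}\label{ex:ball}
Let $n\ge2$, $f_0=0$ and $\varphi(x,z)=|\langle z,x\rangle|$, and let $\mu$ be uniform on $\SS$. Then $f(x)=c_n\|x\|$ with $c_n>0$. For $z$ not orthogonal to $u$ we have $\partial\varphi_z(\infty;u)=\{\operatorname{sign}\langle z,u\rangle\,z\}$. Hence
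\[
Df(\infty;u)=\{c_nu\}=\partial f(\infty;u).
\]
In contrast, $\partial\varphi_z(\infty)$ is the segment $[-z,z]$. The nondirectional estimate $\int\partial\varphi_z(\infty)\,d\mu$ is therefore the whole ball $c_n\B$.
\end{example}

\subsection{Directional Normal Cones at Infinity}

To treat constraints, we now assume the following.

\medskip
\noindent(B$_1$) The mapping $\Phi\colon\R^n\rightrightarrows\R^m$ has a closed definable graph. The map $g\colon\R^n\times P\to\R^m$ is definable, and $g_z:=g(\cdot,z)$ is Lipschitz on $\R^n$ with least constant $L(z)$.

\smallskip
\noindent(B$_2$) The Borel probability measure $\mu$ on $P$ satisfies $\int(\|g_z(0)\|+L(z))\,d\mu\le M<\infty$.
\medskip

Put $G(x):=\int g_z(x)\,d\mu(z)$ and $F:=\Phi+G$. We collect the normals to $\gph F$ in the sets
\begin{align*}
\mathcal N&:=\{(x,w,\xi,y)\mid(\xi,-w)\in N_{\gph F}(x,y)\},\\
\mathcal N_\infty&:=\Big\{(x,w,\xi,y)\ \Big|\ x\ne0,\ (\xi,-w)\in N_{\gph F}\Big(\infty;\frac{(x,y)}{\|(x,y)\|}\Big)\Big\}.
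\end{align*}

\begin{theorem}\label{thm:normals}
For each $R\ge1$, the sets $\mathcal N\cap\B_R$ and $\mathcal N_\infty\cap\B_R$ have $(n+m)$-content bounded by a constant that depends only on $\Phi$, $g$, $M$ and $R$.
\end{theorem}
\begin{proof}
We use Theorem \ref{thm:main} with $d=n+m$ and $q=(x,w)$. For a mapping $\Psi\colon\R^n\rightrightarrows\R^m$ with closed definable graph, let
\[
\Lambda_\Psi:=\{((x,w),(p,y),\langle w,y\rangle)\mid(p,-w)\in N_{\gph\Psi}(x,y)\}.
\]
Along a $C^1$ curve of regular normals we have $\langle p,x'\rangle=\langle w,y'\rangle$, that is,
\[
\langle w,y\rangle'=\langle p,x'\rangle+\langle y,w'\rangle .
\]
Taking the closure shows, by Lemma \ref{lem:limit}, that $\Lambda_\Psi$ is Legendrian. The same lemma applies to $\Lambda_\Psi^\infty:=\Limsup_{t\to\infty}\Lambda_{\Psi_t}$, where $\Psi_t(x):=\Psi(tx)/t$.

The limit $g_z^\infty(x):=\lim_{t\to\infty}g_z(tx)/t$ exists by (D2). The convergence is locally uniform, and the limit is $L(z)$-Lipschitz. On $\Lambda_{g_z}$ we have $y=g_z(x)$, on $\Lambda_{g_z}^\infty$ we have $y=g_z^\infty(x)$, and on both $\|p\|\le L(z)\|w\|$. Restrict both sets to $\|(x,w)\|\le R$. They are then Lipschitz with the integrable constant $\|g_z(0)\|+2RL(z)$.

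Let $(x,w,\xi,y)\in\mathcal N\cap\B_R$, and write $\xi=p+\eta$ as in \eqref{eq:sum}. By \eqref{eq:clarke} and \eqref{eq:scal},
\[
(\xi,y)=(p,y-G(x))+(\eta,G(x))\in\Lambda_\Phi(x,w)+\int\co\Lambda_{g_z}(x,w)\,d\mu(z).
\]
Theorem \ref{thm:main}(i) gives the bound for $\mathcal N$.

Now let $(x,w,\xi,y)\in\mathcal N_\infty\cap\B_R$ and $u:=x/\|x\|$. There are $t_k\to\infty$ and $(\xi_k,-w_k)\in N_{\gph F}(x_k,y_k)$ with $(x_k,y_k)/t_k\to(x,y)$ and $(\xi_k,w_k)\to(\xi,w)$. Write $\xi_k=p_k+\eta_k$ as in \eqref{eq:sum}. Then
\[
\eta_k\in\partial\langle w_k,G\rangle(x_k)\subset\partial\langle w,G\rangle(x_k)+M\|w_k-w\|\B .
\]
After passing to a subsequence, $\eta_k\to\eta\in\partial\langle w,G\rangle(\infty;u)$ and $p_k\to p:=\xi-\eta$. By dominated convergence, $G(x_k)/t_k\to G^\infty(x):=\int g_z^\infty(x)\,d\mu$. Consequently $(p,y-G^\infty(x))\in\Lambda_\Phi^\infty(x,w)$. By \eqref{eq:scal}, we also have
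\[
\partial\langle w,g_z\rangle(\infty;u)\times\{g_z^\infty(x)\}\subset\Lambda_{g_z}^\infty(x,w).
\]
Applying \eqref{eq:leibniz} to $\langle w,G\rangle$, we conclude that
\[
(\xi,y)\in\Lambda_\Phi^\infty(x,w)+\int\co\Lambda_{g_z}^\infty(x,w)\,d\mu(z).
\]
Theorem \ref{thm:main}(i) gives the bound for $\mathcal N_\infty$.
\end{proof}

\section{Applications}\label{sec:app}

In this section we use the size estimates to show that the directional conditions at infinity hold for typical stochastic programs, and we derive their consequences.

\subsection{Directional Optimality Conditions at Infinity and Stationary Points}

Assume (A$_1$) and (A$_2$), and consider
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ f_v(x):=f_0(x)+\int\varphi(x,z)\,d\mu(z)-\langle v,x\rangle .\tag{P$_v$}
\end{equation}
Definable constraints are included in $f_0$. For $f_0=\delta_\Omega$, inclusion \eqref{eq:leibniz} shows that the condition $v\notin\bigcup_uDf(\infty;u)$ implies \eqref{eq:KTN} for the objective $h-\langle v,\cdot\rangle$ on $\Omega$.

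We call $x$ \emph{stationary} if $v\in Df(x)$. All local minimizers are stationary. When $f_0=0$, so are all Clarke critical points.

\begin{theorem}\label{thm:opt}
There is a constant $C$, depending only on $f_0$ and $\varphi$, for which the following assertions hold.
\begin{enumerate}[\rm(i)]
\item Let $\Sigma_f:=\cl\bigcup_{u\in\SS}Df(\infty;u)$. For $R\ge1$, the set $\Sigma_f\cap\B_R$ has $(n-1)$-content at most $C(R+\bar L)^n$. If $v\notin\Sigma_f$, then $0\notin\partial f_v(\infty;u)$ for every $u\in\SS$. In that case either $\inf f_v=-\infty$, or $f_v$ is coercive and \eqref{eq:P} has a nonempty compact solution set and a weak sharp minimum at infinity.
\item For almost every $v$, problem \eqref{eq:P} has finitely many stationary points in $\R^n$.
\item If $v$ is Gaussian with mean zero and covariance $\sigma^2I$, then the number of stationary points is bounded by a random variable with mean at most $C(1+\bar L/\sigma)^n$.
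\end{enumerate}
\end{theorem}
\begin{proof}
(i) Project the set in Theorem \ref{thm:functions}(iii), with radius $R+1$, onto its second factor and take the closure. This gives the content bound. Since $\partial f_v(\infty;u)\subset Df(\infty;u)-v$, the other claims follow from Proposition \ref{prop:KTN}.

(ii) This follows from Theorem \ref{thm:functions}(iv).

(iii) On the shell $k\sigma\le\|v\|<(k+1)\sigma$, the Gaussian density is at most $\sigma^{-n}e^{-k^2/2}$. By Theorem \ref{thm:functions}(iv), the number of stationary points has a measurable majorant with mean at most
\[
C\sum_{k\ge0}e^{-k^2/2}(k+1+\bar L/\sigma)^n\le C'(1+\bar L/\sigma)^n .\qedhere
\]
\end{proof}

\begin{remark}
Assertion (iii) applies to empirical measures, and the bound does not involve the sample size. Assertion (ii) implies that the set of stationary values is finite. Thus the Sard-type hypothesis in the convergence theory of stochastic subgradient methods \cite{BLP,DDKL} holds for the field $Df-v$ for every $\mu$ and almost every $v$. For the locally Lipschitz integrands of Remark \ref{rem:local}, the stationary points are finite in number in each ball, so the stationary values are countable.
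\end{remark}

\subsection{Error Bound at Infinity and Global Error Bound}

Assume (B$_1$) and (B$_2$). For $A\in\R^{m\times n}$ and $b\in\R^m$, define the solution set and the residual
\[
S=S(A,b):=\{x\mid Ax+b\in F(x)\},\qquad r(x):=\dist(Ax+b,F(x)).
\]
The main example is the system
\[
x\in\Omega,\qquad g_0(x)+\int g(x,z)\,d\mu(z)-Ax-b\in K,
\]
where $\Omega$ and $K$ are closed definable sets and $g_0$ is a continuous definable map of any growth. Here $\Phi(x)=g_0(x)-K$ on $\Omega$ and $\Phi(x)=\emptyset$ elsewhere. For $x\in\Omega$, the residual is the distance from the left-hand side to $K$.

We need a standard variational argument (compare \cite{AC}).

\begin{lemma}\label{lem:ekeland}
Let $\psi\colon\R^n\to[0,\infty)$ be $1$-Lipschitz and vanish on $S$. If $r(\bar x)<\varepsilon\psi(\bar x)$, then there are $(x,y)\in\gph F$, $w\in\SS$ and $\xi\in\varepsilon\B$ such that
\[
(A^\top w+\xi,-w)\in N_{\gph F}(x,y),\qquad\|y-Ax-b\|<\varepsilon\psi(x),\qquad\|x-\bar x\|<\psi(\bar x).
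\]
\end{lemma}
\begin{proof}
Let $(x,y)$ minimize the coercive function $\|y-Ax-b\|+\varepsilon\|x-\bar x\|$ over the nonempty closed set $\gph F$. The minimum is at most $r(\bar x)<\varepsilon\psi(\bar x)$. Since $\psi$ is $1$-Lipschitz, both strict inequalities follow. In particular $\psi(x)>0$, so $x\notin S$ and $y\ne Ax+b$. Fermat's rule and the sum rule now give the normal vector, with $w=(y-Ax-b)/\|y-Ax-b\|$.
\end{proof}

The next result extends Hoffman's theorem to typical systems of expectation constraints.

\begin{theorem}\label{thm:eb}
Under {\rm(B$_1$)} and {\rm(B$_2$)}, the following assertions hold.
\begin{enumerate}[\rm(i)]
\item There is a closed set $\Sigma_\infty\subset\R^{m\times n}$, whose bounded parts have finite $(mn-1)$-content, with the following property. If $A\notin\Sigma_\infty$, then for every $b$ with $S(A,b)\ne\emptyset$ there are $\alpha,R>0$ such that
\[
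\dist(x,S)\le\alpha\,r(x)\qquad\text{whenever }\|x\|>R .
\]
\item There is a closed set $E\subset\R^{m\times n}\times\R^m$ of $\sigma$-finite $(mn+m-1)$-dimensional Hausdorff measure, hence null and nowhere dense, with the following property. If $(A,b)\notin E$ and $S(A,b)\ne\emptyset$, then there is $\alpha>0$ such that
\[
\dist(x,S)\le\alpha\,r(x)\qquad\text{for all }x\in\R^n .
\]
If $(A,b)\notin E$ and $S(A,b)=\emptyset$, then $r(x)\ge c(1+\|x\|)$ for some $c>0$ and all $x$.
\item Let $R,t\ge1$. The pairs $(A,b)\in\B_R$ for which the inequality
\[
\min\{\dist(x,S),1\}\le t\,r(x)
\]
fails at some $x\in\B_R$ lie in a set of measure at most $C/t$. The constant $C$ depends only on $\Phi$, $g$, $M$ and $R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Define
\begin{align*}
\Sigma_\infty&:=\{A\mid(u,w,A^\top w,Au)\in\mathcal N_\infty\text{ for some unit vectors }u,w\},\\
\Sigma_\rho&:=\{(A,b)\mid(x,w,A^\top w,Ax+b)\in\mathcal N\text{ for some }x\in\B_\rho,\ w\in\SS\},
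\end{align*}
and put $E:=(\Sigma_\infty\times\R^m)\cup\bigcup_{\rho\in\mathbb N}\Sigma_\rho$. Constants below depend only on $\Phi$, $g$, $M$, $R$ and $\rho$.

\emph{Step 1: the size of $\Sigma_\infty$.} The set $\mathcal N_\infty$ is invariant under positive scaling of $(x,y)$, and separately under positive scaling of $(w,\xi)$. By Theorem \ref{thm:normals} and two applications of Lemma \ref{lem:cone}, its part with $\|x\|=\|w\|=1$ and $\|\xi\|,\|y\|\le R$ is covered by $C\varepsilon^{2-n-m}$ balls of radius $\varepsilon$ centered in that part.

Let $(u_0,w_0,\xi_0,y_0)$ be the center of one of these balls. If $\|A\|\le R$ and $(u,w,A^\top w,Au)$ lies in this ball, then
\[
\|Au_0-y_0\|\le(1+R)\varepsilon,\qquad\|A^\top w_0-\xi_0\|\le(1+R)\varepsilon .
\]
In orthonormal bases beginning with $u_0$ and $w_0$, these inequalities fix the first column and the first row of $A$ up to $O(\varepsilon)$. Such matrices are therefore covered by $C\varepsilon^{-(m-1)(n-1)}$ balls of radius $\varepsilon$. Since $(n+m-2)+(m-1)(n-1)=mn-1$, the set $\Sigma_\infty\cap\B_R$ has $(mn-1)$-content at most $C$.

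\emph{Step 2: the size of $\Sigma_\rho$.} The set $\mathcal N$ is invariant under positive scaling of $(w,\xi)$. By Theorem \ref{thm:normals} and Lemma \ref{lem:cone}, each bounded part of $\mathcal N\cap\{\|w\|=1\}$ is covered by $C\varepsilon^{1-n-m}$ balls of radius $\varepsilon$ centered in it. A ball with center $(x_0,w_0,\xi_0,y_0)$ fixes $A^\top w_0$ and $Ax_0+b$ up to $O(\varepsilon)$. This leaves $(m-1)n$ free coordinates. Since $(n+m-1)+(m-1)n=mn+m-1$, the set $\Sigma_\rho\cap\B_R$ has $(mn+m-1)$-content at most $C$. Thus $E$ has the stated size.

\emph{Step 3: a compactness argument.} Suppose that $(A^\top w_k+\xi_k,-w_k)\in N_{\gph F}(x_k,y_k)$, where
\begin{equation}\label{eq:seq}
\|w_k\|=1,\qquad\xi_k\to0,\qquad\frac{y_k-Ax_k-b}{1+\|x_k\|}\to0 .
\end{equation}
We may assume that $w_k\to w$. If $(x_k)$ has a bounded subsequence, then $(A,b)\in\Sigma_\rho$ for some $\rho$, because the limiting normal cone has closed graph. Otherwise $\|x_k\|\to\infty$, and along a subsequence $(x_k,y_k)/\|x_k\|\to(u,Au)$ with $u\in\SS$. Then $A\in\Sigma_\infty$. In both cases $(A,b)\in E$.

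Any limit $(A,b)$ of points of $\bigcup_\rho\Sigma_\rho$ admits a sequence as in \eqref{eq:seq}. Moreover, $\Sigma_\infty$ is closed, because $N_{\gph F}(\infty;\cdot)$ has closed graph. Hence $E$ is closed.

\emph{Step 4: proof of} (i). Let $A\notin\Sigma_\infty$ and $S\ne\emptyset$. Put $\psi_k(x):=\min\{\dist(x,S),[\|x\|-k]_+\}$. If the inequality $r\ge\psi_k/k$ failed for every $k$, Lemma \ref{lem:ekeland} would give a sequence satisfying \eqref{eq:seq} with $\|x_k\|>k$. By Step 3 this would force $A\in\Sigma_\infty$. So $r\ge\psi_k/k$ for some $k$. For $\|x\|>2k$ we have
\[
\dist(x,S)\le\|x\|+\dist(0,S)\le2(1+\dist(0,S))(\|x\|-k).
\]
Hence (i) holds with $\alpha=2k(1+\dist(0,S))$.

\emph{Step 5: proof of} (ii). Let $(A,b)\notin E$, and put $\psi(x):=\min\{\dist(x,S),1+\|x\|\}$. By Lemma \ref{lem:ekeland} and Step 3, we have $r\ge c\psi$ for some $c>0$. If $S=\emptyset$, this is the claim. If $S\ne\emptyset$, the claim follows from $\dist(x,S)\le(1+\dist(0,S))\psi(x)$.

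\emph{Step 6: proof of} (iii). Suppose that the inequality fails at $\bar x\in\B_R$. Apply Lemma \ref{lem:ekeland} with $\psi=\min\{\dist(\cdot,S),1\}$ and $\varepsilon=1/t$. It yields $x,y,w,\xi$ with $\|x\|\le R+1$, $\|\xi\|\le1/t$ and $\|y-Ax-b\|\le1/t$. Put
\[
A':=A+w\xi^\top,\qquad b':=y-A'x .
\]
Then $(A',b')\in\Sigma_{R+1}$ and $\|(A',b')-(A,b)\|\le(R+3)/t$. By Step 2, the points of $\B_R$ within this distance of $\Sigma_{R+1}$ form a set of measure at most $C/t$.
\end{proof}

We close with three examples. In each of them the integrand is the semialgebraic function $\varphi(x,z)=\beta[\langle c,x\rangle-\tau]_+$ with $z=(\beta,c,\tau)$, and the system is $h(x)=Ax+b$.

The first example shows that our functions lie outside o-minimal geometry, and that perturbing $b$ alone does not give even a local error bound. It adapts the classical constructions of \cite{Grinberg,Whitney}.

\begin{example}\label{ex:sard}
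Let $\mathcal C:=\{\sum_{k\ge1}e_k5^{-k}\mid e_k\in\{0,1\}\}\subset[0,\frac14]$. This is a null set, and the lengths $\delta_j$ of its gaps satisfy $T:=\sum_j\sqrt{\delta_j}<\infty$. Arrange intervals of lengths $\sqrt{\delta_j}$ in $[0,T]$ in the same order as the gaps. Let $\theta$ map each interval onto the corresponding gap by a rescaled copy of $3t^2-2t^3$. Extend $\theta$ by continuity, and by constants outside $[0,T]$.

Then $\theta$ is strictly increasing on $[0,T]$, its derivative is $6$-Lipschitz, and every point of $\mathcal C$ is a critical value. Since $\theta(t)=\int_0^T[t-\tau]_+\theta''(\tau)\,d\tau$, the function
\[
h(x):=\theta(x_1)+\theta(x_2)+2\theta(x_3)
\]
has the form \eqref{eq:h} with a compactly supported $\mu$. Its critical values fill $\mathcal C+\mathcal C+2\mathcal C=[0,1]$, so it is not definable in any o-minimal structure.

Let $b\in(0,1)$, and let $\bar x\in[0,T]^3$ be a critical point with $h(\bar x)=b$. At $\bar x+t(1,1,1)$, $t>0$, the residual is $O(t^2)$. By monotonicity, the distance from this point to $S(0,b)$ is at least $t$.
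\end{example}

The second example shows that the first moment of $L$ cannot be replaced by any lower moment, even when $h$ is globally Lipschitz.

\begin{example}
Let $n=1$, and let $(c_k)_{k\ge0}$ enumerate the rationals in $[0,1]$. Let $h$ be the continuous function that vanishes on $(-\infty,0]$, equals $c_kx$ on $[8^k,4\cdot8^k]$, and is affine on the remaining intervals. Its slopes lie in $[-1,2]$, so $h(x)=\sum_{j\ge1}\alpha_j[x-\tau_j]_+$ with $|\alpha_j|\le3$. Giving mass $2^{-j}$ to $z_j=(2^j\alpha_j,1,\tau_j)$ represents $h$ in the form \eqref{eq:h}, with $\int L^p\,d\mu<\infty$ for every $p\in(0,1)$.

Here $\partial h(\infty;1)\supset[0,1]$. Fix any $A\in[0,1]$ and any $b$, and choose a subsequence with $c_k\to A$ and $c_k\ne A$. The equation has at most one root in $[8^k,4\cdot8^k]$. Hence one of the points $2\cdot8^k$ and $3\cdot8^k$ is at distance at least $8^k/2$ from $S$, while its residual is $o(8^k)$. So the conclusions of Theorem \ref{thm:functions}(iii) and Theorem \ref{thm:eb}(ii) both fail.
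\end{example}

The third example shows that the global constant in Theorem \ref{thm:eb}(ii), unlike the local one in (iii), admits no bound in probability that is uniform in $\mu$.

\begin{example}
Let $n=1$, $\delta\in(0,1)$ and $\rho:=8/\delta$. Let $h=0$ on $(-\infty,\rho]$ and $h(x)=\delta x\log(x/\rho)$ on $[\rho,\rho e^{1/\delta}]$, and continue $h$ affinely with slope $1+\delta$. This convex function has the form \eqref{eq:h} with $M=2$.

For all $A\in[\frac14,\frac34]$ and $|b|\le1$, the equation has a root $\bar x\in(\rho,\rho e^{1/\delta})$. At this root, $h'(\bar x)-A=\delta+b/\bar x\in(0,2\delta)$. Hence every global error bound constant is at least $1/(2\delta)$.
\end{example}

\section{Conclusions}\label{sec:con}

We have shown that the smallness of subdifferentials of definable Lipschitz functions survives integration against an arbitrary distribution, although definability and Sard's theorem do not. At infinity, it is the directional calculus of \cite{KTN} that preserves this smallness. As a result, the directional conditions at infinity, finiteness of the stationary set, and global Lipschitz error bounds are typical properties of nonsmooth stochastic programs.

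Our method leaves the following questions open.

1. Are the graphs in Theorem \ref{thm:functions} countably rectifiable? Is $Df$ strongly metrically subregular at every stationary point, for almost every tilt?

2. Do the estimates extend to nested expectations, as in risk-averse and multistage models? Our proof uses the fact that $f$ depends affinely on $\mu$.

3. The constants come from uniform finiteness and are not explicit. For semialgebraic integrands, what is their optimal dependence on the dimension and the degree?

\end{document}
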